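# A Short Proof of the Carr–Ravi Bound for Half-Integral Subtour Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a complete graph with non-negative edge costs and a half-integral solution $x^*$ of the subtour relaxation of the traveling salesman problem. Carr and Ravi proved that some 2-edge connected spanning subgraph, with repeated edges allowed, costs at most $\frac43$ times as much as $x^*$.

We give a short, self-contained proof of this theorem. It is an induction on one inequality for vertex sets with four outgoing edges in a 4-regular 4-edge connected multigraph. It needs no splitting-off theorem, no uncrossing and no merging of convex combinations.

## 1 Introduction

A network survives the loss of any one link exactly when it is 2-edge connected. The 2-Edge Connected Subgraph Problem asks for the cheapest such network on a given set of vertices. We revisit the bound that Carr and Ravi [4] proved for this problem in the half-integral case.

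### 1.1 Formulation

Graphs may have parallel edges. For a vertex set $S$, we write $E(S)$ for the edges with both ends in $S$ and $\delta(S)$ for those with exactly one. For a vector $y$ indexed by edges and an edge set $F$, put $y(F)=\sum_{e\in F}y_e$. The incidence vector of $F$ is $\chi^F$. A *bridge* is an edge on no cycle, so a graph is 2-edge connected when it is connected and has no bridge.

A *subtour solution* on the complete graph $K_n$, with vertex set $V$ and $n\ge3$, is a vector $x\ge0$ such that

$$
x(\delta(v))=2\quad(v\in V),\qquad\quad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V). \tag{1}
$$

It is *half-integral* if $2x$ is integral.

### 1.2 The result and what is new

We reprove the main theorem of [4].

**Theorem 1 (Carr and Ravi).** *Let $c\ge0$ be edge costs on $K_n$, and let $x^*$ be any half-integral subtour solution. Then $K_n$ has a 2-edge connected spanning subgraph, with repeated edges allowed, of cost at most $\frac43\,c\cdot x^*$.*

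Our argument also gives the two stronger forms found in [3, Theorem 2] and [4, Statement 1], apart from the running time asserted in the former.

**Theorem 2.** *Let $G=(V,E)$ be a 4-regular 4-edge connected multigraph, and let $e\in E$.*

*(i) For all real edge costs $c$, the graph $G-e$ has a 2-edge connected spanning subgraph of cost at most $\frac23\,c(E\setminus\{e\})$. Here no edge of $G$ is used twice.*

*(ii) The vector $\frac23\chi^{E\setminus\{e\}}$ is a convex combination of incidence vectors of 2-edge connected spanning subgraphs of $G-e$.*

Only the proof is new. It rests on a different induction hypothesis, inequality (2) below. The only facts about cut sizes that it uses are a counting identity and the evenness of cuts in a 4-regular graph.

### 1.3 Related work

For arbitrary subtour solutions, the factor $\frac32$ follows from the work of Wolsey [9] and of Shmoys and Williamson [8].

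Carr and Ravi [4] prove Theorem 2(ii) in two cases. In one, they merge convex combinations across a cut of four edges. In the other, they show that a vertex can be split off in two different ways. They then lift the subgraphs of both smaller graphs, by a rule that depends on whether a new edge was used, and average the results.

The simplest earlier proof we know is by Boyd, Cheriyan, Cummings, Grout, Ibrahimpur, Szigeti and Wang [3]. It keeps the two splittings and the lifting rule. It removes the merging step by invoking an extension of Lovász's splitting-off theorem due to Bang-Jensen, Gabow, Jordán and Szigeti [2]. Their algorithmic version replaces the averaging by modified edge costs.

Our proof has two cases where [3] has one, but it needs neither the splitting-off theorem nor the lifting rule. In particular, it does not reprove the degree-four case of that theorem. When a splitting could destroy connectivity, we simply cut the graph along the two edges responsible.

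Several ingredients are borrowed. The passage to 4-regular multigraphs, the excluded edge $e$, the use of parity and the idea of joining solutions across small cuts come from [4]. Real costs are used in [3]. Our two cases correspond to the cycle cuts and degree cuts of Karlin, Klein and Oveis Gharan [7]. We distinguish them as Jin, Klein and Williamson [6] do, by asking whether a tight set is made of two smaller tight sets. The latter authors prove the $\frac43$ bound for tours on half-integral instances in which every non-singleton tight set has this form. They too prescribe how a solution enters each tight set, and the balance in the example of Section 2 appears in their analysis.

Two recent results are close in subject. A theorem of Fu, Klein and Koh [5] gives a 2-edge connected spanning subgraph with at most $\frac34$ of the cost of any 4-edge connected graph with non-negative costs. Alimi and Mömke [1] round half-integral solutions within $\frac43$, without repeating edges, when all costs are 0 or 1.

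## 2 Motivation

Let $S$ be a vertex set with four outgoing edges in a 4-regular 4-edge connected graph. Suppose that the network outside $S$ will link two of these edges, $p$ and $q$. We would like to finish the network inside $S$ with two thirds of the cost of $E(S)$.

This is not always possible. Let $S$ consist of two vertices joined by two edges of cost 1. If $p$ and $q$ meet the same vertex, both inner edges are needed. However, if $r$ is an outgoing edge at the other vertex, the pairs $p,r$ and $q,r$ need only one inner edge each. The three pairs together cost $2+1+1=4$, which is two thirds of $c(E(S))$ on average.

We therefore bound the sum over the three pairs formed from three outgoing edges. This bound passes directly from two halves of a set to the whole set.

## 3 The Proof of Theorem 1

Given $x^*$, form a multigraph with $2x^*_e$ copies of each edge $e$, each of cost $c_e$. By (1) it is 4-regular and 4-edge connected, and its total cost is $2\,c\cdot x^*$. Since $c\ge0$, Theorem 1 follows from Theorem 2(i).

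From now on, $G=(V,E)$ denotes a 4-regular 4-edge connected multigraph with at least two vertices and real edge costs $c$. Such a graph has no loops. A set $S\subset V$ is *tight* if $|\delta(S)|=4$.

**Definition 1.** Let $S$ be tight, and let $p,q\in\delta(S)$ be distinct. A *$pq$-chain of $S$* is a connected graph $(S,F)$, with $F\subseteq E(S)$, that has a path containing all its bridges and joining the ends of $p$ and $q$ in $S$. We call such a path a *spine*; it is a single vertex if these ends coincide. Let $f_S(p,q)$ be the minimum cost of a $pq$-chain of $S$, or $+\infty$ if there is none.

**Statement 1.** *$Q(G,S)$: for any three distinct edges $p,q,r\in\delta(S)$,*

$$
f_S(p,q)+f_S(p,r)+f_S(q,r)\ \le\ 2\,c(E(S)). \tag{2}
$$

**Lemma 1.** *Let $v$ be an end of $e\in E$. If $Q(G,V\setminus\{v\})$ holds, then $G-e$ has a 2-edge connected spanning subgraph of cost at most $\frac23\,c(E\setminus\{e\})$.*

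*Proof.* Let $S=V\setminus\{v\}$ and $\delta(S)=\{e,p,q,r\}$. Adding $v$, $p$ and $q$ to a cheapest $pq$-chain of $S$ closes its spine into a cycle. The result is thus a 2-edge connected spanning subgraph of $G-e$. Do the same for $p,r$ and for $q,r$. By (2), the three subgraphs together cost at most

$$
2\,c(E(S))+2(c_p+c_q+c_r)=2\,c(E\setminus\{e\}).
$$

Take the cheapest one. ∎

**Theorem 3.** *$Q(G,S)$ holds for every 4-regular 4-edge connected multigraph $G$ with real edge costs and every tight set $S$ of $G$.*

*Proof.* We use induction on $|S|$, for all $G$ and $c$ at once. If $|S|=1$, both sides of (2) are zero. Let $|S|\ge2$. If $S$ is partitioned into non-empty sets $X$ and $Y$ with $m$ edges between them, then

$$
|\delta(X)|+|\delta(Y)|=4+2m.
$$

Hence $m\ge2$, and if $m=2$ then $X$ and $Y$ are both tight.

**Case 1: Some partition has $m=2$.**

Let $g$ and $h$ be the edges between $X$ and $Y$. Each part meets exactly two edges of $\delta(S)$. As (2) is symmetric in $p,q,r$, we may assume that $p,q\in\delta(X)$ and $r\in\delta(Y)$. Name $g$ and $h$ so that

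$$
c_g+f_Y(g,r)\ \le\ c_h+f_Y(h,r). \tag{3}
$$

A $pq$-chain of $X$ and a $gh$-chain of $Y$, together with $g$ and $h$, form a $pq$-chain of $S$. Indeed, the first chain is connected, so $g$, $h$ and the spine of the second lie on a cycle.

A $pg$-chain of $X$ and a $gr$-chain of $Y$, together with $g$, form a $pr$-chain of $S$, because $g$ joins their spines into one path. The same holds with $q$ in place of $p$. Using (3) in the last line, we get

$$
\begin{array}{lclclcl}
f_S(p,q)&\le& f_X(p,q)&+&c_g+c_h&+&f_Y(g,h),\\[2pt]
f_S(p,r)&\le& f_X(p,g)&+&c_g&+&f_Y(g,r),\\[2pt]
f_S(q,r)&\le& f_X(q,g)&+&c_h&+&f_Y(h,r).
\end{array}
$$

Add the columns, and apply the induction hypothesis to $X$ with $p,q,g$ and to $Y$ with $g,h,r$. The total is at most

$$
2\,c(E(X))+2(c_g+c_h)+2\,c(E(Y))=2\,c(E(S)).
$$

**Case 2: Every partition has $m\ge3$.**

Form $G'$ from $(S,E(S))$ by adding two edges of cost zero. The edge $a$ joins the ends in $S$ of $p$ and $q$, and the edge $b$ joins the ends in $S$ of the other two edges of $\delta(S)$. Then $G'$ is 4-regular, so all its cuts have even size. Each has at least three edges, so $G'$ is 4-edge connected.

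Let $v$ be an end of $b$. By induction, $Q(G',S\setminus\{v\})$ holds. Lemma 1 then gives a 2-edge connected spanning subgraph $H$ of $G'-b$ of cost at most $\frac23\,c(E(S))$.

Delete $a$ from $H$ if it is present. What remains is connected. Each of its bridges separates the ends of $a$, and so lies on every path between them. It is therefore a $pq$-chain of $S$, and

$$
f_S(p,q)\le\tfrac23\,c(E(S)).
$$

The same argument applies to the pairs $p,r$ and $q,r$. The three bounds add up to (2). ∎

*Proof of Theorem 2.* Part (i) follows from Theorem 3 and Lemma 1. If (ii) failed, a separating hyperplane would give real costs $c$ under which every 2-edge connected spanning subgraph of $G-e$ costs more than $\frac23\,c(E\setminus\{e\})$. This contradicts (i). ∎

## 4 Concluding Remarks

The example in Section 2 shows that the constant 2 in (2) cannot be lowered. An improvement of the factor $\frac43$ along these lines would therefore need a different inequality.

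We have treated only existence. For finding a subgraph as in Theorem 1, the $O(n^2)$ algorithm of [3] is available.

Our proof uses half-integrality to ensure that a tight set has just four outgoing edges. It does not address the conjecture of Carr and Ravi that the factor $\frac43$ holds for all subtour solutions.
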